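# Limits of high order strong simulation of the underdamped Langevin diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster showed that an ODE driven by a piecewise linear path approximates the underdamped Langevin diffusion with strong order three when the force and its derivatives are bounded. We determine how fast the Hessian of the potential may grow before this fails on a fixed time horizon. Consider smooth confining potentials $U\ge0$ whose first four derivatives are bounded by a power of $1+U$. Order three persists if $\|\nabla^2U\|=o(U^2)$. If $\|\nabla^2U\|=O(U^2)$, some positive order is attainable, but the best order can be arbitrarily small. If an unbounded increasing factor is allowed, there may be no positive order. There is also no positive order for the polynomial $U(x,y)=x^2+y^2+x^4y^{12}$. The lower bounds concern the $L^p$ error of the final position and velocity. They hold for every method based on adaptively chosen continuous linear functionals of the Brownian path.

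## 1. Introduction

Consider a particle whose position and velocity $X=(Q,P)\in\mathbb R^{2d}$ satisfy

$$dQ_t=P_t\,dt,\qquad dP_t=f(Q_t)\,dt-\nu P_t\,dt+\sigma\,dW_t, \tag{1}$$

where $f=-\nabla U$ and $\sigma=\sqrt{2\nu/\beta}$. The friction $\nu>0$, inverse temperature $\beta>0$, horizon $T>0$ and deterministic initial state $X_0$ are arbitrary but fixed.

Foster [1] approximates (1) on a grid with mesh $h=T/N$. On each step $[s,t]$, the Brownian motion is replaced by the continuous three-piece linear path $\widehat W$ with knots at $s+\frac12(1\pm\frac1{\sqrt5})h$ such that

$$\widehat W_s=W_s,\qquad \int_s^t(u-s)^k\,d\widehat W_u=\int_s^t(u-s)^k\,dW_u\quad(k=0,1,2). \tag{2}$$

We write $\widehat X=(\widehat Q,\widehat P)$ for the exact solution of the resulting ODE. It has strong order three when $f$ and its first two derivatives are bounded and Lipschitz [1]. The later third order results [2, 3] also assume Lipschitz derivatives.

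However, the experiment in [1] uses the double well $(q^2-1)^2$, which satisfies none of these hypotheses. One might expect the theorem to hold for every confining polynomial, perhaps with the variable step sizes suggested at the end of [1]. We shall see that it holds for the double well, but that for another polynomial no method has any positive order.

**Definition (Methods).** A *method* successively evaluates continuous linear functionals of $W\in C([0,T],\mathbb R^d)$, stops, and returns $Y\in\mathbb R^{2d}$. The functionals, the decision to stop and the output are measurable functions of the earlier answers and an independent random seed. The method has complete knowledge of (1). Its *cost* is the number of functionals evaluated.

This covers increments, time areas, and polynomial or Fourier coefficients, with any step size control.

**Definition (Admissible and hard potentials).** A smooth $U:\mathbb R^d\to[0,\infty)$ is *admissible* if $U(q)\to\infty$ as $|q|\to\infty$ and its first four derivatives are bounded by a constant times a power of $1+U$. It is *$\eta$-hard* if, for all sufficiently large $N$, every method with expected cost at most $N$ satisfies

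$$\mathbb P\big(|X_T-Y|\ge(\log N)^{-2}\big)\ge N^{-\eta}.$$

For an $\eta$-hard potential, no method has order greater than $\eta/p$ in $L^p(\mathbb P)$.

**Theorem 1 (A polynomial potential with no strong order).** *The potential*

$$U(x,y)=x^2+y^2+x^4y^{12}$$

*is $\eta$-hard for every $\eta>0$.*

**Theorem 2 (The threshold for the Hessian).** *In the following, growth conditions refer to $|q|\to\infty$.*

1. *If $U$ is admissible and $\|\nabla^2U\|=o(U^2)$, then $\|X_T-\widehat X_T\|_{L^p}=O(h^3)$ for every $p<\infty$.*
2. *If $U$ is admissible and $\|\nabla^2U\|=O(U^2)$, then the projection of $\widehat X_T$ onto the ball of radius $\log N$ has $L^2$ error $O(h^\alpha)$ for some $\alpha>0$.*
3. *For every $\eta>0$, there is an admissible $\eta$-hard potential on $\mathbb R$ with $U''=O(U^2)$.*
4. *For every unbounded nondecreasing $\omega:[0,\infty)\to[1,\infty)$, there is an admissible potential on $\mathbb R$ with $U''=O(U^2\omega(U))$ that is $\eta$-hard for every $\eta>0$.*

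The upper bounds combine Gronwall's inequality with exponential moments of the energy, following Hutzenthaler and Jentzen [4] (see [5] for schemes up to order $3/2$). Since (1) is a second order equation, only the square root of the Hessian enters the exponent.

Slow convergence for smooth SDEs was found in [6] for the Euler scheme and in [7] for all methods using fixed point evaluations of $W$. It was extended to adaptive evaluations in [8], to dimension two in [9], and recently to scalar equations in [10], which also uses narrow wells. In [11] the coefficients have derivatives of linear growth, but adaptivity restores order one.

Those lower bounds do not cover general linear functionals. Indeed, the final values in [7] and [11] are explicit functions of at most two of them. We know of no earlier example with polynomial coefficients and finite moments, or of one that withstands all linear functionals. The lower bound for (1) in [12] is of a different kind, as it restricts access to $\nabla U$.

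Our lower bounds rest on three observations.

1. Using $N$ linear functionals, a method cannot detect a displacement of $X_{T/4}$ of size $N^{-\kappa}$, where $\kappa$ depends only on $d$.
2. With probability at least a small negative power of $N$, the particle then travels to a narrow quartic well.
3. In that well, the noise makes the motion unstable and the displacement becomes visible by time $T$.

The instability in the last step is known. It was studied in [13, 14], and recently in [15], and Section 4 uses the rescaling from [13, 14].

## 2. Approximation by ODEs when the force is unbounded

Let $U$ be admissible and $h\le1$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm. With $\mathcal M_t=\sigma\int_0^tP\cdot dW$, Itô's formula gives

$$U(Q_t)+\tfrac12|P_t|^2=U(Q_0)+\tfrac12|P_0|^2+\tfrac d2\sigma^2t+\mathcal M_t-\tfrac\beta2\langle\mathcal M\rangle_t .$$

By the exponential martingale inequality, the solution does not explode, and

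$$\mathcal E:=1+\sup_{t\le T}\big(U(Q_t)+\tfrac12|P_t|^2\big)\quad\text{satisfies}\quad\mathbb P(\mathcal E>x)\le Ce^{-\beta x}. \tag{3}$$

Define $\Lambda\ge1$ by $\Lambda^2=1+\sup\{\|\nabla^2U(q)\|:U(q)\le\mathcal E\}$.

**Lemma 3 (Pathwise error estimate).** *There are random variables $R_h\ge0$, with $\sup_h\|R_h\|_p<\infty$ for all $p<\infty$, such that*

$$|X_T-\widehat X_T|\le h^3R_he^{\Lambda T}\quad\text{on the event}\quad\Omega_h=\{hR_he^{\Lambda T}\le1\}.$$

*Proof.* Let $Z=W-\widehat W$, $Z_1(t)=\int_0^tZ$ and $Z_2(t)=\int_0^tZ_1$. By (2), all three vanish at the grid points. On each step they are centred Gaussian and independent of the past. By scaling, the supremum of $|Z_j|$ over a step is $O(h^{j+1/2})$ in every $L^p$.

Suppose that $A$ is an adapted matrix process with $\|A_t\|_p\le C_p$ and $\|A_t-A_s\|_p\le C_p|t-s|^{1/2}$ for all $p$. Then

$$\Big\|\sup_{t\le T}\Big|\int_0^tA_sZ_2(s)\,ds\Big|\Big\|_p\le C_ph^3. \tag{4}$$

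To see this, freeze $A$ at the start of each step, which costs $O(h^{1/2}h^{5/2})$. The complete steps then form a martingale with $N$ increments of size $O(h^{7/2})$, and Burkholder's inequality applies. The largest incomplete step is bounded by the $\ell^2$ norm of $N$ terms of that size.

Now put

$$\zeta=\sigma Z_1-\nu\sigma Z_2,\qquad u=Q-\widehat Q-\zeta,\qquad y_t=\int_0^t\big(f(Q_s)-f(\widehat Q_s)\big)\,ds .$$

Since $P-\widehat P=y-\nu(Q-\widehat Q)+\sigma Z$, we have

$$u'+\nu u=y+\nu^2\sigma Z_2,\qquad X_T-\widehat X_T=(u_T,\;y_T-\nu u_T). \tag{5}$$

Choose $M\ge1$, a constant times a power of $\mathcal E$, that bounds the first four derivatives of $U$ on $\{U\le\mathcal E\}$. By (3), $M$ and $\Lambda$ have all moments. The set $\{U\le\mathcal E\}$ contains the ball of radius $1/M$ about each $Q_t$. Hence, until $|\zeta|+|u|$ reaches $1/M$,

$$f(Q)-f(\widehat Q)=\nabla f(Q)\zeta+e,\qquad|e|\le M|\zeta|^2+\Lambda^2|u|.$$

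Integrating by parts and solving (5) gives

$$y_t=\sigma\nabla f(Q_t)Z_2(t)+I_1(t)+\int_0^te,\qquad u_t=I_2(t)+\int_0^te^{-\nu(t-s)}\Big(I_1(s)+\int_0^se\Big)ds,$$

where

$$I_1(t)=-\sigma\int_0^t\big(\nabla^2f(Q)[P]+\nu\nabla f(Q)\big)Z_2\,ds,\qquad I_2(t)=\sigma e^{-\nu t}\int_0^te^{\nu s}\big(\nabla f(Q)+\nu^2\big)Z_2\,ds .$$

Both integrals satisfy the hypotheses of (4). Therefore

$$\mathcal R:=\sup|I_1|+\sup|I_2|+M\int_0^T|\zeta|^2$$

is $O(h^3)$ in every $L^p$. Also $\sup|\zeta|=O(h)$ in every $L^p$, by bounding the maximum over steps by the $\ell^2$ norm.

Until $|\zeta|+|u|$ reaches $1/M$, we have $|u_t|\le(1+T)\mathcal R+\Lambda^2\int_0^t\int_0^s|u|$, and thus

$$|u_t|\le(1+T)\mathcal R\cosh(\Lambda t).$$

Set $R_h=4(1+\nu)(1+T)\Lambda M\,(h^{-3}\mathcal R+h^{-1}\sup|\zeta|)$. On $\Omega_h$, these bounds keep $|\zeta|+|u|$ below $1/M$, so they hold up to time $T$. Finally $|y_T|\le\mathcal R+(1+T)\mathcal R\Lambda\sinh(\Lambda T)$, and the result follows from (5). $\square$

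*Proof of Theorem 2, parts 1 and 2.* In part 1, $\Lambda\le\varepsilon\mathcal E+C_\varepsilon$ for every $\varepsilon>0$, so $e^{\Lambda T}$ has all moments. The error on $\Omega_h$ is therefore $O(h^3)$ in $L^p$, and $\mathbb P(\Omega_h^c)=O(h^k)$ for every $k$.

The energy $\widehat E$ of the ODE satisfies $\widehat E'\le\sigma(2\widehat E)^{1/2}|\widehat W'|$. Thus $|\widehat X_T|\le C+C\int_0^T|\widehat W'|$, which is $O(h^{-1/2})$ in every $L^p$. By Hölder's inequality, the contribution of $\Omega_h^c$ is also $O(h^3)$.

In part 2, $\Lambda\le C\mathcal E$, so $R_he^{\Lambda T}$ has a bounded moment of some order $a>0$. Hence $\mathbb P(\Omega_h^c)\le Ch^a$. The projections of $X_T$ and $\widehat X_T$ differ by at most $h^2$ on $\Omega_h$, and by at most $2\log N$ elsewhere. Since $|X_T|\le C\sqrt{\mathcal E}$, projecting $X_T$ changes it by $O(h)$ in $L^2$. $\square$

**Corollary 4 (Polynomial potentials with order three).** *Let $U\ge0$ be a polynomial tending to infinity. If $d=1$ or $U$ is convex, then $\|X_T-\widehat X_T\|_p=O(h^3)$ for all $p<\infty$.*

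*Proof.* It suffices to bound all derivatives by $C(1+U)$, which is clear when $d=1$. In the convex case we may assume $U(0)=0$. The polynomial $t\mapsto U(tq)$ is nonnegative and nondecreasing on $[0,1]$. Equivalence of norms on polynomials of bounded degree gives $U(2q)\le CU(q)$. By convexity, $U(q+v)\le C(1+U(q))$ for $|v|\le1$. Equivalence of norms then bounds the derivatives at $q$. $\square$

In particular, the double well is covered, and a polynomial as in Theorem 1 must be nonconvex with $d\ge2$.

## 3. Linear measurements of Brownian motion

For a quadratic potential, $2d$ linear functionals determine $X_T$. We therefore need a condition expressing nonlinearity:

$$\text{for some }q_*\in\mathbb R^d,\qquad\nabla^3U(q_*)[a,b,\cdot\,]\ne0\quad\text{whenever }a,b\ne0. \tag{6}$$

Let $t_1=T/4$ and $w=W|_{[0,t_1]}$. Given a method, let $\mathcal G$ be generated by its seed, its answers, and all increments of $W$ after $t_1$. Random sets and maps are called $\mathcal G$-measurable if they are jointly measurable for $\mathcal G$ and the Borel sets.

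**Theorem 5 (Small displacements cannot be detected).** *Let $U$ be admissible and satisfy (6). There are a constant $\kappa$ depending only on $d$, a compact set $\mathcal K$, and a weight $\chi=\chi(w)\in[0,1]$ with the following properties.*

1. *$\mathbb E\chi>0$, and $X_{t_1}\in\mathcal K$ whenever $\chi>0$.*
2. *For all large $N$ and every method whose cost never exceeds $N$,*

$$\mathbb E\big[\chi\,\mathbf 1\{X_{t_1}\in D,\ S(X_{t_1})\in A\}\big]\le\mathbb P(X_{t_1}\in A)+N^{-1}.$$

*Here $A,D\subset\mathbb R^{2d}$ are any $\mathcal G$-measurable sets, and $S:D\to\mathbb R^{2d}$ is any $\mathcal G$-measurable volume-preserving injection with $|S(x)-x|\le N^{-\kappa}$.*

*Proof.* Constants in this proof do not depend on $N$ or on the method.

*Step 1: Localization.* By (6) and compactness, on a small ball about $q_*$ we have

$$\big|\big(\nabla^2U(q)-\nabla^2U(\tilde q)\big)a\big|\ge c\,|q-\tilde q|\,|a|. \tag{7}$$

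Choose a smooth position path with initial data $X_0$ that visits $q_*$ at time $t_1/2$. It solves (1) for some smooth driving path $w^0$. Cut $U$ off smoothly outside a large ball, and let $G(w)$ be the state at time $t_1$ for the cut-off equation.

For small $\rho_0$ and all $w$ in $\mathcal T=\{\|w-w^0\|_\infty<\rho_0\}$, the two equations have the same solution. This solution stays in a fixed compact set $\mathcal K$. Its position lies in the ball of (7) throughout a fixed time interval $I$. Put $\chi=(1-\|w-w^0\|_\infty/\rho_0)_+$. The first property holds because Wiener measure has full support.

*Step 2: Conditioning.* Each functional evaluated by the method is $\int_0^{t_1}\phi\cdot dw$ plus a functional of the later increments. Let $V\subset L^2([0,t_1],\mathbb R^d)$ be the span of these $\phi$, so $\dim V\le N$.

Each functional is fixed once the seed and the preceding answers are given. By induction on the number of answers, the law of $w$ given $\mathcal G$ is the same conditioned Gaussian law as if $V$ had been chosen in advance (a standard fact, see [16]). In particular, $(\int e\cdot dw)_{e\in V^\perp}$ is conditionally an isonormal Gaussian process.

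For a unit vector $\xi=(\xi_q,\xi_p)$, let $g=g_{w,\xi}$ be the Malliavin derivative of $\xi\cdot G$. For $w\in\mathcal T$, it solves the adjoint equation

$$g''-\nu g'+\nabla^2U(Q_t)g=0,\qquad(g,g')(t_1)=\sigma(\xi_p,\ \nu\xi_p-\xi_q). \tag{8}$$

Hence $\|g\|_{C^3}\le C$, and $|g|+|g'|\ge c$ everywhere. We shall show that $g$ is very unlikely to be close to $V$.

*Step 3: The derivative determines the path.* Suppose that $w,\tilde w\in\mathcal T$ and unit vectors $\xi,\tilde\xi$ give $\|g-\tilde g\|_{L^2}\le4\varepsilon$, with $\varepsilon$ small. Taylor expansion on intervals of length $s$ gives the interpolation inequality

$$\|v\|_{C^2}\le C\big(s^{-5/2}\|v\|_{L^2}+s\|v'''\|_\infty\big).$$

Taking $s=\varepsilon^{1/4}$ yields $\|g-\tilde g\|_{C^2}\le C\varepsilon^{1/4}$. Subtracting the equations (8) and using (7), we obtain $|Q-\tilde Q|\,|g|\le C\varepsilon^{1/4}$ on $I$.

Since $|g|+|g'|\ge c$ and $|g''|\le C$, every short interval of length $s$ contains a point where $|g|\ge c's$. The paths $Q,\tilde Q$ are uniformly Lipschitz, so taking $s=\varepsilon^{1/8}$ gives

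$$\sup_I|Q-\tilde Q|\le C\varepsilon^{1/8}. \tag{9}$$

*Step 4: Counting dimensions.* Take $17N$ translates of a rescaled smooth bump, with disjoint supports in $I$ of width comparable to $1/N$. Their span contains orthonormal functions $e_1,\dots,e_{16N}\in V^\perp$, and these satisfy $\|e_i\|_{H^2}\le CN^2$. By (1),

$$\sigma\int e_i\cdot dw=\int\big((e_i''-\nu e_i')\cdot Q+e_i\cdot\nabla U(Q)\big)\,dt .$$

For two paths as in Step 3, (9) shows that each of these $16N$ coordinates differs by at most $CN^2\varepsilon^{1/8}$. Given $\mathcal G$, the variables $\int e_i\cdot dw$ are independent standard Gaussians.

Let $\mathcal T_\varepsilon$ be the set of $w\in\mathcal T$ with $\operatorname{dist}(g_{w,\xi},V)\le\varepsilon$ for some unit $\xi$. A ball of radius $C$ in $V$ has an $\varepsilon$-net with at most $(C/\varepsilon)^N$ points, and each such $g_{w,\xi}$ lies within $2\varepsilon$ of one of them. Grouping the paths by net point,

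$$\mathbb P(w\in\mathcal T_\varepsilon\mid\mathcal G)\le(C/\varepsilon)^N\big(CN^2\varepsilon^{1/8}\big)^{16N}\le\big(C'N^{32}\varepsilon\big)^N.$$

We take $\varepsilon=N^{-33}$, so that this is at most $N^{-2}$ for large $N$.

*Step 5: Integration by parts.* Work conditionally on $\mathcal G$, and let $\mathsf D$ be the Malliavin derivative projected onto $V^\perp$. The variational equations have bounded coefficients, so $\mathsf DG$ and $\mathsf D^2G$ are bounded in Hilbert–Schmidt norm. Since $\chi$ is Lipschitz, $\mathsf D\chi$ is bounded too.

The matrix $\Gamma_{ij}=\langle\mathsf DG_i,\mathsf DG_j\rangle$ satisfies $\xi^\top\Gamma\xi=\operatorname{dist}(g_{w,\xi},V)^2$. Thus $\det\Gamma\ge\varepsilon^{4d}$ on $\mathcal T\setminus\mathcal T_\varepsilon$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Set

$$\tilde\chi=\chi\,\vartheta(\varepsilon^{-4d}\det\Gamma),\qquad u_j=\tilde\chi\sum_i(\Gamma^{-1})_{ji}\,\mathsf DG_i .$$

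Then $\mathbb E[\chi-\tilde\chi\mid\mathcal G]\le N^{-2}$. By Cramer's rule, $u_j$ and $\mathsf Du_j$ are bounded by $C\varepsilon^{-8d}=CN^{264d}$.

For a test function $\varphi$, we have $\tilde\chi\,\partial_j\varphi(G)=\langle\mathsf D(\varphi(G)),u_j\rangle$. The adjoint of $\mathsf D$ satisfies $\|\mathsf D^*u\|_2^2\le\|u\|_2^2+\|\mathsf Du\|_2^2$ [17, Section 1.3]. Therefore the measure $\mu=\mathbb E[\tilde\chi\mathbf 1\{G\in\cdot\}\mid\mathcal G]$ satisfies

$$\Big|\int\partial_j\varphi\,d\mu\Big|\le CN^{264d}\|\varphi\|_\infty .$$

So translating $\mu$ by $v$ changes it by at most $CN^{264d}|v|$ in total variation.

Let $\mu_r$ be a mollification of $\mu$ at scale $r=N^{-264d-2}$. It is within $CN^{-2}$ of $\mu$ in total variation. Its density is supported in a fixed ball and has Lipschitz constant at most $Cr^{-2d-1}$. With $\kappa=(2d+1)(264d+2)+2$, we obtain

$$\mu_r(D\cap S^{-1}A)\le\int_{D\cap S^{-1}A}\mu_r(S(x))\,dx+CN^{-2}\le\mu_r(A)+CN^{-2}.$$

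Replace $\mu_r$ by $\mu$ and $\tilde\chi$ by $\chi$, and take expectations. The total error $CN^{-2}$ is at most $N^{-1}$ for large $N$. $\square$

## 4. Instability of a noisy quartic oscillator

We now study the scalar equation

$$dz=p\,dt,\qquad dp=-z^3\,dt+\sigma\,dB. \tag{10}$$

We use Furstenberg's theorem in the following form [18, Part A, Chapters II–III]. Let $J_n$ be a product of $n$ i.i.d. matrices in $SL_2(\mathbb R)$ with integrable log norm. Suppose their support generates an unbounded group that preserves no finite union of lines. Then $n^{-1}\log|J_nv|$ converges in probability to a positive constant, uniformly over unit vectors $v$.

**Lemma 6 (Large expansion with a fixed probability).** *For every $L\ge2$ there are a time $t_L>0$, a compact annulus $\mathcal A_1\subset\mathbb R^2\setminus\{0\}$, and a continuous family of norms $(|\cdot|_x)_{x\neq0}$ such that the time $t_L$ solution map $\phi$ of (10) satisfies*

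$$\mathbb P\big(\phi(x)\in\operatorname{int}\mathcal A_1,\ \ |\nabla\phi(x)v|_{\phi(x)}>L|v|_x\big)\ge\tfrac13\qquad(x\in\mathcal A_1,\ v\ne0).$$

*Proof.* First consider the linear equation

$$da=b\,dt,\qquad db=\gamma a\,dB. \tag{11}$$

For $\gamma=1$, its fundamental matrix $J_t$ lies in $SL_2(\mathbb R)$ and has stationary independent multiplicative increments with finite moments. Since $d(b-aB)=-bB\,dt$, the matrix $J_1$ depends continuously on $B$. Taking $B_t=t$ and $B_t=-t$ shows that its support contains a hyperbolic matrix and a rotation by one radian. So Furstenberg's theorem applies.

The increments over fractions of a unit of time are tight, and hence $|J_tv|\to\infty$ in probability, uniformly over unit $v$. The substitution $(t,b)\mapsto(\gamma^{2/3}t,\gamma^{-2/3}b)$ reduces any $\gamma>0$ to $\gamma=1$.

Let $c(\theta)$ be the periodic solution of $c''=-c^3$ with $c(0)=1$ and $c'(0)=0$. Let $\gamma_0^2$ be the mean of $c^6$. By the above, we can fix $t_*$ such that solutions of (11) starting at unit vectors satisfy

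$$\mathbb P\big(|(a,b)_{t_*}|>L\big)\ge\tfrac9{10}\qquad\text{for all }\gamma\in[\gamma_0/2,\gamma_0]. \tag{12}$$

If $(z,p)$ solves (10), then $(\lambda^{-1}z_{t/\lambda},\lambda^{-2}p_{t/\lambda})$ solves it with noise $\sigma\lambda^{-5/2}$. It is therefore enough to prove the lemma for one value of $\sigma$. We take $\sigma=\varepsilon^{3/2}$ and $t_L=t_*/\varepsilon$, with $\varepsilon$ small.

Use the coordinates $z=rc(\theta)$, $p=r^2c'(\theta)$, in which $r^4=z^4+2p^2$. After speeding up time by $1/\varepsilon$, Itô's formula gives

$$d\theta=\varepsilon^{-1}r\,dt+\varepsilon(\cdots)\,dB+\varepsilon^2(\cdots)\,dt,\qquad dr=\varepsilon r^{-1}c'(\theta)\,dB+\varepsilon^2(\cdots)\,dt .$$

Here each $(\cdots)$ is a smooth function of $(\theta,r)$ that does not depend on $\varepsilon$. Set $\mathcal A_1=\{1\le r\le2\}$. For a tangent vector $(\delta\theta,\delta r)$, put $(a,b)=(\delta\theta,\varepsilon^{-1}\delta r)$ and use the Euclidean norm of $(a,b)$. While $r\in[\frac12,3]$, the linearized equation is

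$$da=b\,dt,\qquad db=-r^{-1}c(\theta)^3a\,dB,$$

up to drift and noise terms that are linear in $(a,b)$ with coefficients $O(\varepsilon)$.

Suppose the lemma fails along a sequence $\varepsilon\to0$. Passing to a subsequence, the offending initial radii tend to some $\bar r\in[1,2]$, and the initial unit vectors $(a,b)$ converge. Then $r\to\bar r$ uniformly on $[0,t_*]$ in probability, so we may stop the processes when $r$ leaves $[\frac12,3]$.

Let $k$ be smooth and periodic with mean $\bar k$. Applying Itô's formula to $\varepsilon$ times a primitive of $k-\bar k$ shows that $\int_0^tk(\theta)\,ds\to t\bar k$ in probability. Thus the martingale $-\int r^{-1}c(\theta)^3\,dB$ converges in law to $\gamma_0/\bar r$ times a Brownian motion.

Linear SDEs are stable under convergence in law of continuous drivers whose drift and quadratic variation have uniformly bounded densities [19, Theorem 5.4]. Hence $(a,b)$ converges in law to a solution of (11) with $\gamma=\gamma_0/\bar r$. By (12), the probability of expansion by more than $L$ has lower limit at least $\frac9{10}$.

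In the same way, $(r_{t_*}-r_0)/\varepsilon$ converges to a nondegenerate centred Gaussian. So the probability that $1<r_{t_*}<2$ has lower limit at least $\frac12$. Since $\frac9{10}+\frac12-1>\frac13$, this is a contradiction. $\square$

We need a version for two nearby solutions in $d$ dimensions. Let $F_0(z)=(-z_1^3,0,\dots,0)$. For a $C^1$ force $F$ and $\nu'\ge0$, let $\Phi$ be the time $t_L$ solution map of

$$dz=p\,dt,\qquad dp=F(z)\,dt-\nu'p\,dt+\sigma\,dB. \tag{13}$$

Group the coordinates into pairs $(z_i,p_i)$, and let

$$\mathcal A=\mathcal A_1\times\mathcal A_2^{\,d-1},\qquad\mathcal A_2=\{|z|\le\sigma t_L^{3/2},\ |p|\le\sigma t_L^{1/2}\}.$$

For a displacement $v=(\delta z,\delta p)$ at $x$, write $[v]_x$ for the norm of its first pair given by Lemma 6. Write $[v]_\perp$ for the maximum of $|\delta z_i|/t_L$ and $|\delta p_i|$ over $i\ge2$, which is zero if $d=1$. Call $(x,v)$ *good* if $x\in\mathcal A$, $v\neq0$ and $[v]_\perp\le[v]_x$.

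**Lemma 7 (Separation of nearby solutions).** *There is $\pi_0\in(0,1)$, depending only on $d$, such that for each $L\ge2$ the following holds for some $\delta\in(0,1)$. Suppose that $\nu'\le\delta$ and $|F-F_0|+\|\nabla F-\nabla F_0\|\le\delta$ on $\{|z|\le1/\delta\}$. If $(x,v)$ is good and $|v|\le\delta$, then with probability at least $\pi_0$ the pair*

$$(\tilde x,\tilde v)=\big(\Phi(x),\ \Phi(x+v)-\Phi(x)\big)$$

*is good and $[\tilde v]_{\tilde x}\ge L[v]_x$.*

*Proof.* Let $\Phi_0$ be the map for $F=F_0$ and $\nu'=0$. Its coordinate pairs are independent, and those with $i\ge2$ are free particles. By scaling, each free particle moves from any point of $\mathcal A_2$ into its interior with probability at least an absolute constant $c_0>0$. Moreover $[\nabla\Phi_0(x)u]_\perp\le2[u]_\perp$ for all $u$. Put $\pi_0=c_0^{d-1}/4$.

Suppose there are counterexamples $(\Phi_j,x_j,v_j)$ with $\delta_j\to0$. We may assume that $(x_j,v_j/|v_j|)$ converges to a pair $(x,u)$, which is good. By Lemma 6, with probability at least $c_0^{d-1}/3$,

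$$\Phi_0(x)\in\operatorname{int}\mathcal A,\qquad[\nabla\Phi_0(x)u]_{\Phi_0(x)}>L[u]_x\ge[\nabla\Phi_0(x)u]_\perp. \tag{14}$$

For a fixed Brownian path, (13) is an ODE for $(z,p-\sigma B)$. The limiting solution from $x$ almost surely does not explode, so $\Phi_j\to\Phi_0$ in $C^1$ near $x$. Hence $\tilde x_j\to\Phi_0(x)$ and $\tilde v_j/|v_j|\to\nabla\Phi_0(x)u$. On the event (14), the conclusion therefore holds for all large $j$. Fatou's lemma gives a contradiction. $\square$

## 5. A lower bound for potentials with narrow wells

Over a short time $\tau$, the noise changes the velocity by about $\tau^{1/2}$ and the position by about $\tau^{3/2}$. We ask that $U$ look quartic at these scales near a point that is not too hard to reach.

**Definition (Narrow well).** Let $m\ge1$ and $\tau\in(0,1)$. We say that $U$ has an *$m$-well of scale $\tau$* if there are $K\ge1$ and $q\in\mathbb R^d$ with $|q|\ge1$ such that:

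- **(W1)** The force $F(z)=\tau^{1/2}f(q+\tau^{3/2}z)$ satisfies $|F-F_0|+\|\nabla F-\nabla F_0\|\le1/m$ on $\{|z|\le m\}$.
- **(W2)** Within distance $m\tau^{3/2}$ of the segment $[0,q]$, we have $|f|\le K\tau^{-1/2}$ and $\|\nabla f\|\le K\tau^{-2}$.
- **(W3)** $K^6\tau|q|^2\le1/m$.

These conditions become stronger as $m$ increases.

**Theorem 8 (Narrow wells make a potential hard).** *For every $\eta>0$ there is $m=m(\eta,d,\nu,\beta,T)$ with the following property. If $U$ is admissible, satisfies (6), and has an $m$-well of scale $4^{-k}$ for all large $k$, then $U$ is $\eta$-hard.*

*Proof.* It suffices to prove $7\eta$-hardness for $\eta<1/7$. With $\kappa$ from Theorem 5 and $\pi_0$ from Lemma 7, fix $L\ge2$ such that

$$(\kappa+2)\log(1/\pi_0)\le\eta\log L .$$

This fixes $t_L$, $\mathcal A$ and $\delta$. Below we shall choose a radius $\rho$, then a small $s_0\le\min(1,T/4)$, and finally

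$$m=\max\big(1/\delta,\ \rho+1,\ s_0^{-4}\big).$$

Constants $c,C$ may depend on $d,\nu,\beta,T,L$, but not on $U,s_0,m$ or $N$. Constants $c_U,C_U$ may depend on everything except $N$ and the method.

Let $N$ be large and put $n=\lceil(\kappa+2)\log N/\log L\rceil$. Let $\tau$ be the largest power of $1/4$ with $nt_L\tau\le T/4$. Then

$$\pi_0^n\ge\pi_0N^{-\eta},\qquad c\log N\le1/\tau\le C\log N. \tag{15}$$

Let $q,K$ belong to a well of scale $\tau$. We call $(\tau^{-3/2}(Q-q),\tau^{-1/2}P)$ the *rescaled state*, and write $\|(Q,P)\|_\tau=\max(\tau^{-3/2}|Q|,\tau^{-1/2}|P|)$.

*Step 1: Separation inside the well.* With time measured in units of $\tau$, the rescaled state solves (13), with $F$ as in (W1) and $\nu'=\nu\tau$. Thus Lemma 7 applies.

Let $v_0$ be the displacement of size $N^{-\kappa-1}$ in the direction $p_1$. For $x\in\mathcal A$, let $v_j$ be the difference at time $jt_L$ between the solutions from $x+v_0$ and from $x$. The pair $(x,v_0)$ is good. Apply Lemma 7 repeatedly until $|v_j|>\delta$. Since $n$ consecutive successes would give $|v_n|\ge cL^nN^{-\kappa-1}\ge cN>\delta$, the Markov property yields

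$$\mathbb P\big(|v_j|>\delta\text{ for some }1\le j\le n\big)\ge\pi_0^n .$$

By the pigeonhole principle, there are an index $j\le n$ and a Borel set $\mathcal B\subset\mathcal A$ such that

$$\operatorname{vol}\mathcal B\ge c/n,\qquad\mathbb P(|v_j|>\delta)\ge\pi_0^n/n\quad\text{for every }x\in\mathcal B. \tag{16}$$

Set $t_2=T-jt_L\tau$, which lies in $[3T/4,T]$.

*Step 2: Reaching the well.* Let $X^0$ be a free particle, that is, a solution of (1) without the force and friction terms. We use two elementary facts.

First, fix a bounded set of states and a compact interval of positive durations. There are a radius and a constant $c'>0$ such that, from any of those states and for any of those durations, $X^0$ stays within that radius and ends in a given Borel subset $E$ of the set with probability at least $c'\operatorname{vol}E$. Indeed, its transition density is bounded below there. Also, each bridge is a bounded mean path plus a centred Gaussian process whose law does not depend on the endpoints.

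Second, let $\gamma$ be a smooth path with $\gamma(0)=\gamma'(0)=0$. Let $\mathcal P$ be a measurable set of paths on $[0,s]$, lying in a bounded tube on which $|f(Q)-\nu P-\gamma''|\le b$. If $X$ and $X^0$ start at the same point, then

$$\mathbb P(X\in\mathcal P)\ge e^{-b^2s/\sigma^2}\,\mathbb P\big(X^0+(\gamma,\gamma')\in\mathcal P\big)^2. \tag{17}$$

To see this, truncate the difference of the drifts outside the tube. The Girsanov density $\mathcal L$ then satisfies $\mathbb E\mathcal L^{-1}\le e^{b^2s/\sigma^2}$, and (17) is the Cauchy–Schwarz inequality.

Let $s=s_0/K^2$. By (W3), $s\ge s_0\tau^{1/3}\ge\tau$ for large $N$. Starting from $x\in\mathcal K$ at time $t_1$, we ask the particle to complete two stages.

(a) On $[t_1,t_2-s]$, it stays in a ball of radius $C_U$ and ends in $\{\|\cdot\|_\tau\le1\}$. The duration lies in $[T/4,3T/4]$ and the target has volume $c\tau^{2d}$. By the two facts with $\gamma=0$, this has probability at least $c_U\tau^{4d}$.

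(b) On $[t_2-s,t_2]$, it satisfies $\|X-(\gamma,\gamma')\|_\tau\le\rho$ and ends with rescaled state in $\mathcal B$. Here, with time measured from $t_2-s$,

$$\gamma(t)=\big(3(t/s)^2-2(t/s)^3\big)\,q .$$

To estimate (b), divide its interval into $\lceil s/\tau\rceil$ equal pieces, each of rescaled length in $[\frac12,1]$. Apply the first fact to the union of $\mathcal A$ and $\{|z|\le1,\ |p|\le1\}$. This determines $\rho$. Requiring a return to the latter set after each piece except the last, we find that $X^0+(\gamma,\gamma')$ completes (b) with probability at least $e^{-Cs/\tau}\operatorname{vol}\mathcal B$.

By (W2), we can take $b=C(K\tau^{-1/2}+|q|s^{-2})$ in (17). By (W3) and $m\ge s_0^{-4}$,

$$b^2s\le C\Big(\frac{s_0}\tau+\frac{K^6|q|^2}{s_0^3}\Big)\le\frac{Cs_0}\tau .$$

Let $D$ be the set of $x\in\mathcal K$ whose solutions complete both stages. It depends only on the increments of $W$ on $[t_1,t_2]$, and

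$$\mathbb P(x\in D)\ge c_U\,\tau^{4d}\,n^{-2}\,e^{-Cs_0/\tau}\qquad(x\in\mathcal K). \tag{18}$$

*Step 3: Pulling back the displacement.* Let $\Xi$ be the pathwise solution map of (1) from $t_1$ to $t_2$. It is a diffeomorphism between open sets, with constant Jacobian determinant $e^{-\nu d(t_2-t_1)}$. Let $\bar v$ be $v_0$ in the original coordinates, so that $\|\bar v\|_\tau=N^{-\kappa-1}$.

For $x\in D$, solve (1) backwards from $\Xi(x)+\bar v$ and compare with the solution from $x$. During (b), as long as their $\|\cdot\|_\tau$ distance is at most one, both positions lie in the convex region of (W2). This distance therefore grows at exponential rate at most $(K+\nu)/\tau$. During (a), as long as their Euclidean distance is at most one, it grows by at most a factor $C_U$. The resulting bounds are

$$e^{Cs_0/\tau}N^{-\kappa-1}\ \text{ during (b)},\qquad C_Ue^{Cs_0/\tau}N^{-\kappa-1}\ \text{ during (a)}. \tag{19}$$

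Using (15), choose $s_0$ so small that $e^{Cs_0/\tau}\le N^\eta$ in (18) and (19). For large $N$, both bounds in (19) are then at most $N^{-\kappa}$, and so the backward solution exists down to $t_1$. Thus

$$S(x)=\Xi^{-1}\big(\Xi(x)+\bar v\big)$$

defines a volume-preserving injection on $D$ with $|S(x)-x|\le N^{-\kappa}$.

*Step 4: Conclusion.* We finish with a two-point comparison, as in [7]. Let $\Psi$ be the solution map from $t_1$ to $T$, and put

$$\Delta=\tfrac12\delta\tau^{3/2},\qquad E=\big\{X_{t_1}\in D,\ |\Psi(S(X_{t_1}))-\Psi(X_{t_1})|>2\Delta\big\}.$$

By (15), (16), (18) and the Markov property at $t_1$ and $t_2$,

$$\mathbb E[\chi\mathbf 1_E]\ge c_U(\log N)^{-4d-3}N^{-2\eta}.$$

Consider a method whose cost never exceeds $N$. Let $A$ be the set of $x$ in the domain of $\Psi$ with $|\Psi(x)-Y|>\Delta$. Then $A$, $D$ and $S$ are $\mathcal G$-measurable. On $E$, at least one of $X_{t_1}$ and $S(X_{t_1})$ lies in $A$. Since $\Psi(X_{t_1})=X_T$, Theorem 5 gives

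$$\mathbb E[\chi\mathbf 1_E]\le2\,\mathbb P(|X_T-Y|>\Delta)+N^{-1}.$$

It follows that, for large $N$,

$$\mathbb P\big(|X_T-Y|>c(\log N)^{-3/2}\big)\ge N^{-3\eta}. \tag{20}$$

Finally, suppose only that the expected cost is at most $N$. Stopping the method after $N^2$ evaluations changes its output with probability at most $1/N$. Applying (20) with $N^2$ in place of $N$, we obtain

$$\mathbb P\big(|X_T-Y|\ge(\log N)^{-2}\big)\ge N^{-6\eta}-N^{-1}\ge N^{-7\eta}$$

for all large $N$, uniformly over such methods. $\square$

## 6. Examples: A narrowing valley and a sequence of wells

*Proof of Theorem 1.* The polynomial $U=x^2+y^2+x^4y^{12}$ is admissible because $U\ge x^2+y^2$. At $q_*=(1,1)$,

$$\frac1{24}\nabla^3U(q_*)[a]=\begin{pmatrix}a_1+6a_2&6a_1+22a_2\\6a_1+22a_2&22a_1+55a_2\end{pmatrix}.$$

The determinant is $-7(2a_1^2+11a_1a_2+22a_2^2)$, which is negative for $a\ne0$. So (6) holds.

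Fix $m\ge1$, define $R>0$ by $4\tau^5R^{12}=1$, and take $q=(0,R)$. For $0\le y\le R$ and $|z|\le m$, write $\lambda=(y+\tau^{3/2}z_2)/R$. Then

$$\tau^{1/2}f\big((0,y)+\tau^{3/2}z\big)=-\begin{pmatrix}\lambda^{12}z_1^3+2\tau^2z_1\\2\tau^{1/2}R\lambda+3\tau^{3/2}R^{-1}\lambda^{11}z_1^4\end{pmatrix}.$$

As $\tau\to0$, we have $R\to\infty$ and $\tau R^2=O(\tau^{1/6})$. The expression above therefore equals $(y/R)^{12}F_0(z)+o(1)$ in $C^1(\{|z|\le m\})$, uniformly in $y$.

For small $\tau$, taking $y=R$ gives (W1), and letting $y$ vary gives (W2) with $K=4m^3$. Condition (W3) holds since $\tau R^2\to0$. As $m$ was arbitrary, Theorem 8 applies for every $\eta$. $\square$

*Proof of Theorem 2, parts 3 and 4.* Fix a smooth $\psi\ge0$, supported in $[-2,2]$, with $\psi(z)=z^4/4$ on $[-1,1]$. Let $(m_k)$ be nondecreasing, with $2\le m_k\le k$ and $m_{k+1}\le2^{1/20}m_k$ for large $k$. Put $\tau_k=4^{-k}$, $q_k=2^km_k^{-10}$ and

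$$U(q)=\frac{q^2}2+\sum_{k\ge k_0}\tau_km_k^4\,\psi\bigg(\frac{q-q_k}{m_k\tau_k^{3/2}}\bigg).$$

For large $k_0$ the summands have disjoint supports, since $q_{k+1}\ge\sqrt2\,q_k$. On the $k$th support, $U\ge q_k^2/4\ge k$.

The $j$th derivative of the $k$th summand is at most $C_jm_k^{4-j}\tau_k^{1-3j/2}$. As $q_k\ge2^kk^{-10}$, this is bounded by a power of $q_k$, so $U$ is admissible. Condition (6) holds because $U'''\not\equiv0$. On the $k$th support,

$$|U''|\le Cm_k^2\tau_k^{-2}=Cm_k^{42}q_k^4\le C'm_k^{42}U^2, \tag{21}$$

and elsewhere $U''=1$.

We check that $q_k$ is an $m_k$-well of scale $\tau_k$ for large $k$. For $|z|\le m_k$,

$$\tau_k^{1/2}f(q_k+\tau_k^{3/2}z)=-z^3-m_k^{-10}-\tau_k^2z,$$

which gives (W1). The derivative bounds give (W2) with $K=C_0m_k^3$, where $C_0$ depends only on $\psi$. Then $K^6\tau_kq_k^2=C_0^6m_k^{-2}$, so (W3) holds provided $m_k\ge C_0^6$.

For part 3, let $m_k$ be a constant exceeding $2$, $C_0^6$ and the value of $m$ in Theorem 8. For part 4, let $m_k\to\infty$ slowly enough that $m_k^{42}\le\omega(k)$ for large $k$. In both cases the result follows from (21) and Theorem 8. $\square$

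**Remark.** By Lemma 3, $h^{-3}|X_T-\widehat X_T|$ is bounded in probability for every admissible potential, including these examples. The obstruction comes from events whose probability tends to zero too slowly. Our lower bounds make no claim about weak approximation or about sampling the stationary distribution.

## 7. Future work

- What is the exact decay of the smallest mean square error for the potential in Theorem 1?
- What is the least degree of a confining polynomial with no positive strong order?
- Which ODE solvers retain order three under the hypothesis $\|\nabla^2U\|=o(U^2)$?
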